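# SHARP VARIANCE CERTIFICATES BY INDUCTION ON DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much machinery does it take to bound the error of a Gaussian approximation by the variance of its log density ratio? Anonymous (2026) proved the sharp inequality $\mathrm{KL}(Q\|P)\le \mathrm{Var}_Q(g)/(2\kappa)$ under a relative curvature margin $\kappa\in(0,1]$, once by stochastic control and once by multidimensional optimal transport. We prove the full theorem using one-variable calculus and Fubini's theorem. The log ratio plays three roles in the inequality, and we allow a different function in each. The resulting statement passes from one dimension to the next by the law of total variance. On the line it follows from the quantile map and a completed square. The same statement also yields the degree-resolved matrix bound without stochastic calculus.

## 1 INTRODUCTION

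Let $Q=N(\mu,\Sigma)$, with density $q$, approximate a law $P$ known only through an unnormalized density $\widetilde p$. The divergence $\mathrm{KL}(Q\|P)$ involves the missing normalizer, whereas the variance of $g=\log(\widetilde p/q)$ does not. The main theorem of Anonymous (2026) connects the two. A global bound $\nabla^2(-\log\widetilde p)\succeq\kappa\Sigma^{-1}$, with $0<\kappa\le1$, gives

$$\mathrm{KL}(Q\|P)\le\frac{1}{2\kappa}\,\mathrm{Var}_Q(g).$$

Its proof rests on the Boué–Dupuis formula for unbounded functions and on the Clark–Ocone representation. Yet the constant is dimension-free, and the whitened reference is a product measure. Can the theorem be proved one coordinate at a time?

A direct induction meets an obstacle. Integrating out a coordinate turns $g$ into $\log\mathbb E e^g$ in the normalizer and into $\mathbb Eg$ in the variance, and the theorem says nothing about two different functions. We therefore separate the functions from the start, and ask only that one lie below a family of paraboloids whose heights and slopes come from the others.

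**Contributions.**

- **A form of the certificate that tensorizes** (Proposition 3.2). Its hypothesis is affine in the slope, so it survives averaging over a coordinate with no loss in the constant.
- **An elementary proof of the sharp certificate** (Theorem 3.1). The hypotheses and the constant are the original ones. The proof uses no stochastic process, multidimensional transport map, Hermite expansion or previously known functional inequality.
- **The matrix refinement** (Theorem 3.3). Iterating a special case of the proposition gives the degree-resolved bound. The main proof is independent of this part.

Both certificates are due to Anonymous (2026), and the one-dimensional ingredients are known (Section 4). What is new, to our knowledge, is the three-function statement and the reduction to the line that it permits.

## 2 SETUP: THE GAP AND WHAT THE PROOF NEEDS

Write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$ and $\varphi$ for the density of $\gamma_1$. The symbols $\mathbb E$ and $\mathrm{Var}$ refer to the standard Gaussian in the relevant dimension, while $\mathbb E_s$ and $\mathrm{Var}_s$ act on the coordinate $s$ alone. A function belongs to $W^{1,2}(\gamma_d)$ if it and its weak gradient are square integrable. On the line we use its locally absolutely continuous version. Throughout, $0<\kappa\le1$ and $\rho=1-\kappa$. Two routine facts are needed.

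**Integration by parts.** If $\psi:\mathbb R\to\mathbb R$ is locally absolutely continuous and $\psi',x\psi\in L^1(\gamma_1)$, then

$$\mathbb E[x\psi-\psi']=0. \tag{1}$$

Indeed, $\psi\varphi$ has the integrable derivative $(\psi'-x\psi)\varphi$, so it has limits at $\pm\infty$. These vanish because $x\psi\varphi$ is integrable.

**Slicing.** Let $g(x,s)$ belong to $W^{1,2}(\gamma_{d-1}\otimes\gamma_1)$. Then almost every slice $g(x,\cdot)$ belongs to $W^{1,2}(\gamma_1)$ and has derivative $\partial_sg$. Moreover,

$$\mathbb E_sg\in W^{1,2}(\gamma_{d-1}),\qquad \nabla\,\mathbb E_sg=\mathbb E_s\nabla_xg. \tag{2}$$

Both claims are clear for smooth compactly supported functions. They pass to $W^{1,2}$ limits by Fubini's theorem (along a subsequence) and Jensen's inequality.

## 3 VARIANCE CERTIFICATES ONE COORDINATE AT A TIME

### 3.1 THE CERTIFICATE AND ITS THREE-FUNCTION FORM

**Theorem 3.1** (Sharp variance certificate; Anonymous, 2026, Theorem 3.1)**.** *Let $q$ be the density of $Q=N(\mu,\Sigma)$, where $\Sigma\succ0$. Given a positive $\widetilde p\in C^2(\mathbb R^d)$, put $g=\log(\widetilde p/q)$. Assume that $g$ and $\Sigma^{1/2}\nabla g$ lie in $L^2(Q)$, and that $\nabla^2(-\log\widetilde p)\succeq\kappa\Sigma^{-1}$ on $\mathbb R^d$. Then $\widetilde p$ normalizes to a probability law $P$, and*

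$$\mathrm{KL}(Q\|P)=\log\mathbb E_Qe^g-\mathbb E_Qg\le\frac{\mathrm{Var}_Q(g)}{2\kappa}. \tag{3}$$

*For no $\kappa\in(0,1]$ can $1/(2\kappa)$ be lowered, even when $d=1$.*

We deduce this from the following statement, in which $f$ supplies the mean, $g$ the variance, and $G$ the exponential moment.

**Proposition 3.2** (Three-function inequality)**.** *Let $f\in L^1(\gamma_d)$, let $g\in W^{1,2}(\gamma_d)$, and let $G:\mathbb R^d\to\mathbb R$ be Borel. Suppose that, for almost every $x$,*

$$G(y)\le f(x)+\nabla g(x)^\top(y-x)+\frac\rho2\|y-x\|^2\qquad\text{for all }y. \tag{4}$$

*Then*

$$\log\mathbb Ee^G\le\mathbb Ef+\frac{\mathrm{Var}(g)}{2\kappa}. \tag{5}$$

*Proof of Theorem 3.1.* Compose $g$ with $z\mapsto\mu+\Sigma^{1/2}z$. The reference becomes $\gamma_d$, and the hypotheses become $g\in C^2\cap W^{1,2}(\gamma_d)$ and $\nabla^2g\preceq\rho I$. Taylor's formula gives (4) with $f=G=g$, so (5) is the inequality in (3). In particular $\int\widetilde p=\mathbb E_Qe^g$ is finite and positive. The identity in (3) follows from $\log(dQ/dP)=\log\mathbb E_Qe^g-g$.

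For sharpness we use the original example, $Q=\gamma_1$ and $g(z)=\rho z^2/2+bz$. Here

$$\log\mathbb Ee^g-\mathbb Eg=\frac{b^2}{2\kappa}-\frac{\rho+\log\kappa}{2},\qquad \mathrm{Var}(g)=b^2+\frac{\rho^2}{2},$$

and the quotient approaches $1/(2\kappa)$ as $b\to\infty$. □

### 3.2 PROOF OF THE THREE-FUNCTION INEQUALITY

**On the line.** Let $d=1$. Replace $G(y)$ by the infimum of the right side of (4) over the full-measure set of $x$ where (4) holds with $f(x),g'(x)$ finite. This preserves (4) and can only increase $G$. Now $G(y)-\rho y^2/2$ is a real-valued infimum of affine functions, hence concave and continuous. Therefore $N=\mathbb Ee^G$ is finite, and $p=e^G\varphi/N$ is a positive continuous density for which $\log p(y)+\kappa y^2/2$ is concave.

Define the quantile map $T$ by $\int_{-\infty}^{T(x)}p=\int_{-\infty}^x\varphi$. It is $C^1$, and

$$p(T(x))\,T'(x)=\varphi(x). \tag{6}$$

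We claim that $T'\le\sigma:=\kappa^{-1/2}$. Fix $x$. The ratio

$$r\longmapsto \frac{p(T(x)+\sigma r)}{\varphi(x+r)}$$

is log-concave, because the quadratic terms in its logarithm cancel. On at least one of the half-lines $r\ge0$ and $r\le0$, it therefore never exceeds its value at zero, which is $1/T'(x)$. Integrate $T'(x)\,p(T(x)+\sigma r)\le\varphi(x+r)$ over that half-line. The corresponding tails of $p$ and $\varphi$ have the same mass $m>0$, so $T'(x)\,m/\sigma\le m$, as claimed.

Put $u(x)=T(x)-x$ and $w=xu-u'$. On $(0,\sigma]$, which contains both $1$ and $T'$, the second derivative of the logarithm is at most $-\kappa$. Hence $\log T'\le u'-\kappa u'^2/2$. Take logarithms in (6) and use (4) with $y=x+u$. For almost every $x$,

$$
\begin{aligned}
\log N&=G(x+u)-xu-\tfrac12u^2+\log T'\\
&\le f+g'u-w-\tfrac\kappa2\,(u^2+u'^2).
\end{aligned} \tag{7}
$$

Since $u$ is Lipschitz, (1) applies to $\psi=u$, $\psi=gu$ and $\psi=xu^2$. These give, in turn,

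$$\mathbb Ew=0,\qquad \mathbb E[g'u]=\mathbb E[gw],\qquad \mathbb E[u^2+u'^2]=\mathbb Ew^2.$$

Averaging (7) and completing the square, we obtain

$$\log N\le\mathbb Ef+\mathbb E\Big[(g-\mathbb Eg)\,w-\frac\kappa2w^2\Big]\le\mathbb Ef+\frac{\mathrm{Var}(g)}{2\kappa}.$$

**Adding a coordinate.** Let $d\ge2$, assume the proposition in dimension $d-1$, and write points as $(x,s),(y,t)\in\mathbb R^{d-1}\times\mathbb R$. Hypothesis (4) reads

$$G(y,t)\le\Big[f(x,s)+\nabla_xg(x,s)^\top(y-x)+\frac\rho2\|y-x\|^2\Big]+\partial_sg(x,s)\,(t-s)+\frac\rho2(t-s)^2.$$

Fix $x$ and $y$. This is then the one-dimensional hypothesis for $G(y,\cdot)$ and $g(x,\cdot)$, with the bracket in the role of $f$. By Fubini's theorem and slicing, the one-dimensional case applies for every $x$ outside a null set that does not depend on $y$. Together with (2), it gives

$$\bar G(y)\le\bar f(x)+\nabla\bar g(x)^\top(y-x)+\frac\rho2\|y-x\|^2,$$

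where

$$\bar G=\log\mathbb E_te^G,\qquad \bar g=\mathbb E_sg,\qquad \bar f=\mathbb E_sf+\frac{\mathrm{Var}_s(g)}{2\kappa}.$$

Thus $\bar G$ is a real-valued Borel function, $\bar f$ is integrable, and $(\bar f,\bar g,\bar G)$ satisfies (4) in dimension $d-1$. By the induction hypothesis and the law of total variance,

$$\log\mathbb Ee^G=\log\mathbb Ee^{\bar G}\le\mathbb Ef+\frac{\mathbb E\,\mathrm{Var}_s(g)+\mathrm{Var}(\mathbb E_sg)}{2\kappa}=\mathbb Ef+\frac{\mathrm{Var}(g)}{2\kappa}.$$

This proves Proposition 3.2 and completes the proof of Theorem 3.1. □

### 3.3 RECOVERING DEGREE AND DIRECTION

The case $g=0$ of Proposition 3.2 is enough to recover the matrix refinement.

**Theorem 3.3** (Degree-resolved bound; the inequality in Anonymous, 2026, Theorem 3.2)**.** *Let $K\succ0$ be a constant symmetric matrix. Let $g\in C^2\cap W^{1,2}(\gamma_d)$ satisfy $\nabla^2g\preceq I-K$, and denote by $g_k$ its Hermite component of total degree $k$. Then*

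$$\log\mathbb Ee^g-\mathbb Eg\le\frac12\sum_{k\ge1}\mathbb E[\nabla g_k^\top W_k(K)\nabla g_k],\qquad W_k(K)=\int_0^1t^{k-1}[K+t(I-K)]^{-2}\,dt.$$

Appendix A proves this by splitting the Gaussian into $n$ independent summands and integrating them out one at a time.

## 4 RELATED WORK

**Earlier proofs of the certificate.** Paouris & Valettas (2018) showed that the variance controls the lower tail of a convex function of a Gaussian vector. The sharp exponential bound, which is the case $\kappa=1$, is due to Chen (2026, Theorem 2(1)). Chen derives it from a convexity property of the normalized log moment generating function, which Fernández-Unzueta et al. (2025) reprove from Ehrhard's inequality. Anonymous (2026) reaches every $\kappa\in(0,1]$ by two routes. Table 1 lists the major results behind each argument.

Table 1: **Major results used by proofs of (3).**

| Proof | Range | Results used |
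|---|---|---|
| Chen (2026) | $\kappa=1$ | Boué–Dupuis formula, derived by Itô calculus |
| Fernández-Unzueta et al. (2025) | $\kappa=1$ | Ehrhard's inequality |
| Anonymous (2026), Appendix A | $0<\kappa\le1$ | Boué–Dupuis formula in the form of Hariya & Watanabe (2022); Clark–Ocone representation |
| Anonymous (2026), Appendix C | $0<\kappa\le1$ | Brenier map and its Jacobian equation; Caffarelli's contraction theorem |
| Section 3 | $0<\kappa\le1$ | None beyond calculus and integration theory |

**Transport on the line.** Taking logarithms in (6) and integrating by parts is the method of Talagrand (1996). The closest precedent for our base case is Appendix C of Anonymous (2026), which keeps a quadratic remainder of the log Jacobian and pairs $g$ with the weighted divergence of the displacement. Our computation from (7) onward is its scalar Gaussian version, adapted to three functions. The bound $T'\le\kappa^{-1/2}$ is the one-dimensional case of Caffarelli (2000). It is equivalent to the isoperimetric comparison of Bakry & Ledoux (1996) for half-lines, a case studied directly by Bobkov (2017). We claim no novelty for the short tail comparison that proves it.

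**Tensorization.** Separating the functions so that an induction closes is familiar from the Prékopa–Leindler inequality and from property $(\tau)$ of Maurey (1991, Lemma 1). With $g=0$ and $\rho\uparrow1$, Proposition 3.2 becomes the Gaussian infimum-convolution inequality, which is dual to Talagrand's transport inequality (Bobkov & Götze, 1999). Applied directly to a log ratio, that classical inequality gives only the Fisher bound $\mathbb E\|\nabla g\|^2/(2\kappa)$. Carrying the slope $\nabla g$ through the induction, so that it is averaged at each step, is what allows the variance to replace the gradient energy.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The induction needs independent coordinates, which whitening provides for every Gaussian. It does not cover the separate extension to general non-Gaussian references in Anonymous (2026, Theorem C.1). We also do not revisit the equality cases and comparisons that accompany the matrix bound, or the computation of the certificates.

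**Conclusion.** Once the mean, the variance and the exponential moment may come from different functions, the sharp variance certificate reduces to a statement on the line. The quantile map proves that statement, and the law of total variance carries it to every dimension.

## A THE MATRIX BOUND BY FINITE ITERATION

The quadratic form in (9) is adapted from the control argument of Anonymous (2026, Theorem B.1). Here it is propagated in finitely many steps.

*Proof of Theorem 3.3.* We first record a special case of Proposition 3.2. For integrable $f$ and real-valued Borel $G$,

$$G(y)\le f(x)+\tfrac12\|y-x\|^2\ \text{ for a.e. }x\text{ and all }y\quad\Longrightarrow\quad\log\mathbb Ee^G\le\mathbb Ef. \tag{8}$$

To see this, apply the proposition to $(\rho f,0,\rho G)$ and let $\rho\uparrow1$, using Fatou's lemma.

**Splitting the Gaussian.** Let $\tau=1/n$ and $X_j=\sqrt\tau\,(Z_1+\dots+Z_j)$, where the $Z_i\sim\gamma_d$ are independent. Write $\mathbb E_j$ for conditional expectation given $Z_1,\dots,Z_j$. With $H=I-K$, set

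$$R_j=[I-(1-j\tau)H]^{-1},\qquad M_j=\mathbb E_j\nabla g(X_n),\qquad v_j(y)=\log\mathbb Ee^{g(y+X_n-X_j)}.$$

The $R_j$ are positive definite and commute with $H$ and with each other. Each $v_j$ is finite, because $g$ lies below a quadratic with Hessian $H$ and $R_j\succ0$. Define integrable variables backward by

$$F_n=g(X_n),\qquad F_{j-1}=\mathbb E_{j-1}\Big[F_j+\frac\tau2M_j^\top R_jR_{j-1}M_j\Big].$$

We claim that, almost surely,

$$v_j(X_j+h)\le F_j+h^\top R_jM_j+\tfrac12h^\top HR_jh\qquad\text{for all }h\in\mathbb R^d. \tag{9}$$

For $j=n$ this is Taylor's bound. Suppose it holds for some $j\ge1$. Since $I-\tau HR_j=R_{j-1}^{-1}R_j\succ0$, maximizing a concave quadratic gives

$$
\begin{aligned}
&\sup_\ell\Big[\ell^\top R_jM_j+\tfrac12\ell^\top HR_j\ell-\frac{\|\ell-h\|^2}{2\tau}\Big]\\
&\qquad=\frac\tau2M_j^\top R_jR_{j-1}M_j+h^\top R_{j-1}M_j+\tfrac12h^\top HR_{j-1}h=:S_j(h).
\end{aligned}
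$$

Freeze $Z_1,\dots,Z_{j-1}$ and write $x$ for the value of $Z_j$. Evaluating (9) at the shift $\ell=h+\sqrt\tau\,(y-x)$ yields

$$v_j(X_{j-1}+h+\sqrt\tau\,y)\le F_j+S_j(h)+\tfrac12\|y-x\|^2.$$

By (8), $v_{j-1}(X_{j-1}+h)\le\mathbb E_{j-1}[F_j+S_j(h)]$, with an exceptional set independent of $h$. Since $\mathbb E_{j-1}M_j=M_{j-1}$, this is (9) for $j-1$. Taking $j=0$ and $h=0$ gives

$$\log\mathbb Ee^g-\mathbb Eg\le\frac\tau2\sum_{j=1}^n\mathbb E[M_j^\top R_jR_{j-1}M_j]. \tag{10}$$

**Passing to the weights.** If $\eta$ has pure Hermite degree $m$, the Hermite generating function gives $\mathbb E_j\eta(X_n)=t^{m/2}\eta(X_j/\sqrt t)$, where $t=j\tau$. The expansion $\nabla g=\sum_{k\ge1}\nabla g_k$ converges in $L^2$, and $\nabla g_k$ has pure degree $k-1$. By orthogonality of different degrees, the right side of (10) equals

$$\frac12\sum_{k\ge1}\mathbb E[\nabla g_k^\top W_{k,n}\nabla g_k],\qquad W_{k,n}=\tau\sum_{j=1}^n(j\tau)^{k-1}R_jR_{j-1}.$$

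For each $k$, the Riemann sums $W_{k,n}$ converge to $W_k(K)$. Their operator norms are at most $\max\{1,\|K^{-1}\|\}^2$, and $\sum_k\mathbb E\|\nabla g_k\|^2=\mathbb E\|\nabla g\|^2<\infty$. Dominated convergence as $n\to\infty$ finishes the proof. □
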